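\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title[A spectral criterion for impulse approximate controllability]
{A spectral criterion for impulse approximate controllability of heat
equations with colored noise and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the heat equation on a bounded domain with a stationary Gaussian
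potential and adapted controls localized in an open set. The potential has
spectral density $f(|\tau|)q(|\xi|)$, where $f$ and $q$ are nonincreasing and
have a finite moment of some positive order, and $k^{-1}\log q(k)$ is
eventually monotone. We prove a dichotomy. If
\[
\int_1^\infty k^{-2}\log\big(f(k^2)q(k)\big)\,dk=-\infty,
\]
then one adapted impulse, at any prescribed intermediate instant, brings every
initial state arbitrarily close to zero in mean square. Otherwise, every
initial state that is nonzero outside the closure of the control set resists
all adapted controls, impulsive or distributed, with no integrability
required. With any prescribed probability less than one, the norm of the
state at time $T$ is at least $ce^{-\Lambda T}$, where $c,\Lambda>0$ depend
neither on $T$ nor on the control. Applications to minimal norm and minimal
time problems are given.
\end{abstract}
\maketitle

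\section{Introduction}

An impulse control changes the state of a system at an isolated instant and
then lets it evolve freely. For parabolic equations, approximate
controllability by one localized impulse is dual to unique continuation at one
time. In \cite{PWX}, the authors used this property to stabilize heat equations
rapidly by impulses. In \cite{Poon,EFV}, it was established for equations with
bounded potentials. In the deterministic theory, the regularity of the
potential therefore plays no role.

With random coefficients the control has to be adapted, and the situation
changes. In \cite{TZ}, null controllability was obtained with the help of a
second control, acting in the diffusion on the whole domain. In
\cite{Lu,LWYZ}, one control was shown to suffice when the noise does not depend
on the space variable. For such a noise, Liu \cite{Liu} introduced impulse
approximate controllability and the related minimal norm and minimal time
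problems. That paper identifies adaptedness as the main obstacle, and for this
reason it restricts the impulse time $\tilde T$ by $T\le2\tilde T$.

Results for space-dependent noise are recent. In \cite{LW}, L\"u and Wang
proved a one-time interpolation inequality, and null and approximate
controllability, for analytic noise coefficients on the torus; see also
\cite{LiuWu,HP}. In \cite{HL}, Huang and Liu disproved a conjecture of
\cite{LZ}. They constructed a smooth coefficient and an initial state that no
square integrable control drives exactly to zero with probability one. Thus a
sufficient condition and counterexamples to exact controllability are known,
and \cite{HP} asks which noises allow control by one localized force.

The noises in those works are white in time. Here we consider Gaussian noises
that are colored in time and space, for which the past carries some information
about the future. For separable spectral densities with the monotonicity
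properties (V) below, we give a necessary and sufficient condition (K) for
impulse approximate controllability. If (K) fails, then additional impulses,
stopping times and distributed forces are of no help. Approximate
controllability fails even in probability, zero is reached with probability
zero, and there is a finite limit to the attainable mean-square decay rate. We
know of no earlier criterion of this kind. White noise itself is outside our
assumptions, so our theorems do not formally contain those of \cite{LW,HL}.

There are two difficulties. First, the adjoint state is a conditional average
of solutions of different equations, and averaging does not preserve unique
continuation. We show that smallness still propagates over a short distance at
each level of accuracy, and that (K) makes the sum of these distances infinite.
This type of iteration comes from the theory of quasi-analytic functions
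\cite{Bang}. Second, the negative result must hold for controls on which there
is no bound at all. We prove a maximum principle that runs backward in time:
with high probability, a suitably weighted adapted solution has its supremum
near the final time. An earlier maximum would force one Gaussian coordinate of
the noise into an extremely short interval. The idea of varying one coordinate
is borrowed from the Wegner estimate \cite{Weg}.

Section 2 formulates the problem and the results, and Section 3 collects
auxiliary estimates. Sections 4 and 5 prove the two halves of the dichotomy.
Section 6 treats the optimal control problems, and Section 7 gives examples.

\section{Problem formulation and main results}

Let $D\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^2$
boundary, and let $G\subset D$ be open and nonempty. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$. A
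complete probability space $(\Omega,\cF,\bP)$ carries a Brownian motion $W$ and
an independent real centered stationary Gaussian field $V$ on $\R\times\R^d$,
with
\[
\E\,V(t,x)V(0,0)=\iint e^{i(\tau t+\xi\cdot x)}f(|\tau|)q(|\xi|)\,d\tau\,d\xi .
\]
The following assumption is in force throughout.

\smallskip\noindent
{\bf(V)}: The functions $f,q:(0,\infty)\to[0,\infty)$ are nonincreasing. For
some $\gamma\in(0,1)$,
\[
\int_\R(1+|\tau|)^{2\gamma}f(|\tau|)\,d\tau
+\int_{\R^d}(1+|\xi|)^{2\gamma}q(|\xi|)\,d\xi<\infty .
\]
The function $k^{-1}\log q(k)$, possibly equal to $-\infty$, is monotone for
large $k$.
\smallskip

We take the continuous version of $V$. Let $\cF_t$ be the completed
$\sigma$-field generated by $W(r)$ and $V(r,x)$ for $0\le r\le t$, $x\in D$.
Let $F$ be a bounded real progressively measurable process on $[0,\infty)$.
Consider
\begin{equation}\label{eq}
\begin{cases}
dy=(\Delta y+Vy)\,dt+F(t)y\,dW(t)+\chi_G\,dU(t)&\text{in }D,\ t\ge0,\\
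y=0\ \text{ on }\partial D,\qquad y(0^-)=y_0\in L^2(D).
\end{cases}
\end{equation}
A \emph{control} is any adapted, right-continuous, $L^2(G)$-valued process $U$
whose paths have locally finite variation, with $U(0^-)=0$. No moment condition
is imposed. The choice $U(t)=u\mathbf 1_{t\ge\tilde T}$ is the single impulse
$y(\tilde T)=y(\tilde T^-)+\chi_Gu$. Impulses at stopping times and distributed
controls $dU=u(t)\,dt$ are also included.

Let $\cT(t,r)$ be the pathwise Dirichlet evolution operator of $\Delta+V$, and
let $\cE(t)=\exp(\int_0^tF\,dW-\frac12\int_0^tF^2dr)$. The solution of
\eqref{eq} is
\begin{equation}\label{sol}
y=\cE Y,\qquad
Y(t)=\cT(t,0)y_0+\int_{[0,t]}\cT(t,r)\chi_G\,\cE(r)^{-1}dU(r).
\end{equation}

Our criterion is
\[
{\bf(K)}:\qquad\int_1^\infty\frac{\log\big(f(k^2)\,q(k)\big)}{k^2}\,dk=-\infty .
\]

\begin{theorem}\label{T1}
Suppose that {\rm(V)} and {\rm(K)} hold. Let $0<\tilde T<T$, $y_0\in L^2(D)$
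and $\epsilon>0$. Then there is an impulse
$u\in L^2_{\cF_{\tilde T}}(\Omega;L^2(G))$ at time $\tilde T$ such that
\begin{equation}\label{goal}
\E\|y(T)\|^2\le\epsilon\|y_0\|^2 .
\end{equation}
Moreover, every element of $L^2_{\cF_T}(\Omega;L^2(D))$ is a mean-square limit
of states $y(T)$ produced by distributed controls with
$\E\int_0^T\|u(t)\|^2dt<\infty$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that {\rm(V)} holds and {\rm(K)} fails. Let $y_0\in L^2(D)$ satisfy
$\|y_0\|_{L^2(D\setminus\overline G)}>0$, and let $\delta\in(0,1)$. Then there
are $c,\Lambda>0$ such that, for every $T>0$ and every control,
\begin{equation}\label{floor}
\bP\big(\|y(T)\|\ge ce^{-\Lambda T}\big)\ge1-\delta .
\end{equation}
In particular, $\bP(y(T)=0)=0$.
\end{theorem}

As in \cite{Liu}, we consider the minimal norm problem ${\bf(NP)}$: minimize
$\E\|u\|^2$ over the impulses $u\in L^2_{\cF_{\tilde T}}(\Omega;L^2(G))$ that
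satisfy \eqref{goal}. We also consider the minimal time for impulses of
unrestricted size,
\[
T^*(\epsilon)=\inf\{T>\tilde T:\ \text{some such impulse satisfies
\eqref{goal}}\},\qquad\inf\varnothing=+\infty .
\]

\begin{corollary}\label{T3}
Suppose that {\rm(V)} holds, $0<\tilde T<T$, and
$\|y_0\|_{L^2(D\setminus\overline G)}>0$. If {\rm(K)} holds, then for every
$\epsilon>0$ problem ${\bf(NP)}$ has a unique solution and
$T^*(\epsilon)=\tilde T$. If {\rm(K)} fails, then for all small $\epsilon$
problem ${\bf(NP)}$ has no admissible control and
$T^*(\epsilon)\ge c\log(1/\epsilon)$, with $c>0$ independent of $\epsilon$.
\end{corollary}

\begin{remark}
If $G$ is not dense in $D$, then (K) is equivalent to approximate null
controllability by one impulse, and also to approximate controllability by
distributed controls. It does not involve $D$, $G$, $F$, $\tilde T$, $T$ or the
intensity of a nonzero noise. Some restriction on $y_0$ is needed in Theorem
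\ref{T2}, since an impulse at time $0$ removes a state supported in $G$.
\end{remark}

\begin{remark}
By Krein's theorem \cite{Kr}, a stationary Gaussian process with spectral
density $f$ is determined by its past exactly when
$\int\log f(|\tau|)(1+\tau^2)^{-1}d\tau=-\infty$. If $q$ decays like a power,
(K) reads
\[
\int_1^\infty\tau^{-3/2}\log f(\tau)\,d\tau=-\infty .
\]
Control therefore requires strictly less than perfect prediction.
\end{remark}

\begin{remark}
The choice $f=0$ gives the stochastic heat equation considered in \cite{Liu},
without the restriction $T\le2\tilde T$. Unlike \cite{Liu}, we take $G$ open
and do not estimate the cost of the impulse. We make no claim about exact null
controllability under (K).
\end{remark}

\section{Auxiliary conclusions}

We write $B(x,\rho)$ for balls and $B_\rho=B(0,\rho)$. Three standard facts
will be used, the first two also with time reversed.

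\smallskip\noindent
{\bf(F1)} (Interior regularity, \cite{Lie}.) On $(t-h^2,t]\times B(x,h)$, let
$|u|+h^2|\partial_tu-\Delta u|\le1$. Then, on the cylinder with $h/2$ in place
of $h$, we have $|\nabla u|\le C/h$ and
$|u(t',\cdot)-u(t'',\cdot)|\le C(|t'-t''|/h^2)^{1/4}$, with $C=C(d)$.

\smallskip\noindent
{\bf(F2)} (Feynman--Kac formula.) Let $|a|\le M$. Over a time $t$, the
Dirichlet Green function of $\partial_t-\Delta-a$ lies between $e^{-Mt}$ and
$e^{Mt}$ times the Dirichlet heat kernel, which is at most the Gauss kernel. At
distance at least $\rho$ from the lateral boundary, boundary values of modulus
at most one contribute at most $C(d)e^{Mt-\rho^2/(5t)}$ to a solution.

\smallskip\noindent
{\bf(F3)} (Dudley's bound and the Borell--TIS inequality, \cite{AT}.) Let $X$
be a centered stationary Gaussian field on a Euclidean space whose spectral
density $S$ satisfies $\int(1+|\zeta|)^\gamma S(\zeta)\,d\zeta\le\sigma^2$. For
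each compact set $Q$, we have $\bP(\sup_Q|X|>\sigma u)\le Ce^{-cu^2}$ for all
$u>0$, where $c,C>0$ depend only on $Q$ and $\gamma$.
\smallskip

By (V) and H\"older's inequality, there is $c_0\in(0,1)$ such that
\begin{equation}\label{holder}
\int f(|\tau|)^{1-c_0}d\tau+\int(1+|\xi|)^\gamma q(|\xi|)^{1-c_0}d\xi<\infty .
\end{equation}

\begin{lemma}\label{Lext}
Let $m\ge1$, and let $g\in C^{m+1}([-s,s];\mathbb C)$. Let $\cL g$ be its
Lagrange polynomial at the nodes $-js/m$, $0\le j\le m$. For $0\le t\le s$,
\[
|\cL g(t)|\le e^{3m}\sup_{[-s,0]}|g|,\qquad
|g(t)-\cL g(t)|\le\Big(\frac{2es}{m+1}\Big)^{m+1}\sup|g^{(m+1)}| .
\]
\end{lemma}

\begin{proof}
The $j$th basis polynomial is bounded by $(2m)^m/(j!(m-j)!)$. These bounds add
up to $(4m)^m/m!\le e^{3m}$. By the Hermite--Genocchi formula, the remainder is
at most $(2s)^{m+1}\sup|g^{(m+1)}|/(m+1)!$.
\end{proof}

The next lemma is a form of the two-sphere one-cylinder inequality; compare
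\cite{EFV}. We need a source term and explicit scales, so we give a proof. It
uses the Gaussian weight of \cite{Poon}.

\begin{lemma}\label{L3}
There is an integer $C_0=C_0(d)\ge500$ with the following property. Let
$N\ge C_0$, $s>0$ and $\rho=\sqrt{Ns}$. Let $v,a,g$ be continuous on
$[0,s]\times\overline B_{C_0\rho}$, with $|a|\le1/(2s)$ and
$\partial_tv+\Delta v+av=g$ in distributions. Then
\[
\sup_{B_{2\rho}}|v(0)|\le e^{C_0N}\Big(\sup_{B_\rho}|v(0)|
+\int_0^s\|g(t)\|_\infty dt\Big)+e^{-2N}\sup|v| .
\]
\end{lemma}

\begin{proof}
By scaling, we take $s=1$. Denote the expression in parentheses by $m_0$, and
put $m_1=\sup|v|$. Let $u=\chi v$, where $\chi$ is a standard cutoff, equal to
one on $B_{200\rho}$ and supported in $B_{300\rho}$. Put $\delta=10^{-4}$ and
\[
[u]_t^2=(t+\delta)^{-d/2}\int u(t,x)^2e^{-|x|^2/(4(t+\delta))}dx .
\]
In the variables $\sigma=\log(t+\delta)$ and $\xi=x/\sqrt{t+\delta}$, the
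quantity $[u]_t$ is the norm of $L^2(e^{-|\xi|^2/4}d\xi)$, and
\[
\partial_\sigma u=\mathcal Nu+(t+\delta)(\partial_t+\Delta_x)u,\qquad
\mathcal N=-\Delta_\xi+\tfrac12\xi\cdot\nabla_\xi .
\]
The operator $\mathcal N$ is self-adjoint in this space. Given $\alpha>0$, we
integrate forward on the spectral subspace $\mathcal N\le\alpha$ and backward
on its orthogonal complement. For any positive multiple $\omega(t)$ of
$(t+\delta)^{-\alpha}$, this gives
\begin{equation}\label{conv}
\sup_t\omega(t)[u]_t\le\omega(0)[u]_0+\omega(1)[u]_1
+\int_0^1\omega(t)[\partial_tu+\Delta u]_t\,dt .
\end{equation}
Let $t_*=\sqrt{\delta(1+\delta)}-\delta\in(0.009,0.01)$ and
$R=e^{N/(32\delta)}$. Choose $\omega$ so that $\omega(0)=R$ and
$\omega(t_*)=1$. Then $\omega(1)=1/R$. Also, $[u]_0\le C(m_0+R^{-2}m_1)$ and
$[u]_1\le Cm_1$.

We have $\partial_tu+\Delta u=-au+\chi g+(2\nabla\chi\cdot\nabla v+v\Delta\chi)$.
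The first term is absorbed by the left side of \eqref{conv}. The second
contributes at most $CRm_0$. The third is supported in $|x|\ge200\rho$, and by
Caccioppoli's inequality its space-time $L^2$ norm is at most
$CN^{d/4}(m_0+m_1)$. It contributes at most $CRN^{d/4}e^{-2500N}(m_0+m_1)$.
Hence $[u]_{t_*}\le C(Rm_0+m_1/R)$. Since $t_*+\delta\ge10^{-2}$,
\[
\|v(t_*)\|_{L^2(B_{3\rho})}\le C\big(e^{425N}m_0+e^{-200N}m_1\big).
\]
Applying (F2) on $(0,t_*)\times B_{3\rho}$, we obtain
$|v(0)|\le C(e^{425N}m_0+e^{-20N}m_1)$ on $B_{2\rho}$, with $C=C(d)$. It
remains to take $C_0$ large.
\end{proof}

\section{Impulse approximate controllability}

For $\eta\in L^2_{\cF_T}(\Omega;L^2(D))$, put $p(t)=\cE(T)\cT(T,t)^*\eta$. This
process is not adapted, and it solves $\partial_tp+\Delta p+Vp=0$ path by path.

\begin{proposition}\label{UC}
Suppose that {\rm(K)} holds, and let $0<t_0<T$. If
$z=\E[p(t_0)\,|\,\cF_{t_0}]$ vanishes on $G$ almost surely, then $z=0$ almost
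surely.
\end{proposition}

\begin{proof}
Let $t'=(t_0+T)/2$, $M=\sup_{[0,T]\times D}|V|$ and
$\Pi=\sup_{[t_0,t']\times D}|p|$. By (F2), $\Pi\le C\cE(T)e^{TM}\|\eta\|$, so
$\Pi\in L^{4/3}(\Omega)$ by (F3). Conditional expectations below are taken in
spaces of continuous functions.

Fix a ball $B(x_0,4r)\subset D$ with $r\le1$, and put
$E(\varrho)=\E\sup_{B(x_0,\varrho)}|z|$. We claim that there are numbers
$b_N>0$, defined for large $N$ and nonincreasing, such that $\sum b_N=\infty$
and, with $\rho_N=\min(Nb_N,r/C_0)$,
\begin{equation}\label{step}
E(\varrho+\rho_N)\le e^{C_0N}E(\varrho)+Ce^{-2N}\qquad(r\le\varrho\le2r).
\end{equation}
Here and below, constants are independent of $N$ and $\varrho$. By (K), at
least one of the integrals $\int_1^\infty k^{-2}\log f(k^2)\,dk$ and
$\int_1^\infty k^{-2}\log q(k)\,dk$ equals $-\infty$. Steps 1 and 2 prove the
claim in these two cases.

\smallskip
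\emph{Step 1. The integral containing $f$ diverges.}
Let $\tau_m$ be the least number $\ge1$ with
$\int_{|\tau|>\tau_m}f\le e^{-8m}$. By \eqref{holder},
$\int_{|\tau|>k^2}f\le Cf(k^2)^{c_0}$. Hence
$\#\{m:\tau_m\le k^2\}\ge-\frac{c_0}8\log f(k^2)-C$, and
\[
\sum_m\tau_m^{-1/2}=\int_1^\infty\#\{m:\tau_m\le k^2\}\,\frac{dk}{k^2}=\infty .
\]
Take $m=(C_0+2)N$ and $b_N=(15\tau_m)^{-1/2}$. By monotonicity,
$\sum b_N=\infty$. Put $s=\rho_N^2/N$. Then $s\le m/(15\tau_m)$ and $s\le1/N$,
so $[t_0-s,t_0+s]\subset[0,t']$ for large $N$.

Let $\hat V(t,x)$, $0\le t\le s$, be the extrapolation of $V(t_0+\cdot,x)$ from
Lemma \ref{Lext}. It is $\cF_{t_0}$-measurable. For the function $e^{i\tau t}$,
the extrapolation error is at most $e^{-m}$ if $|\tau|\le\tau_m$, and at most
$2e^{3m}$ for all $\tau$. Thus, for fixed $t$, the field
$V(t_0+t,\cdot)-\hat V(t,\cdot)$ has spectral density at most $Ce^{-2m}q$. Let
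$a$ be $\hat V$ truncated at $\pm1/(2s)$. Then
\[
|a(t)-V(t_0+t)|\le|\hat V(t)-V(t_0+t)|+M\mathbf 1_{M>N/2} .
\]
By (F3), the $L^4(\Omega)$ norm of $\sup_D|a(t)-V(t_0+t)|$ is at most
$Ce^{-m}$.

The function $v(t)=\E[p(t_0+t)\,|\,\cF_{t_0}]$ satisfies $v(0)=z$ and
\[
\partial_tv+\Delta v+av=g,\qquad
g(t)=\E\big[(a(t)-V(t_0+t))\,p(t_0+t)\,\big|\,\cF_{t_0}\big].
\]
We have $\E\sup|v|\le C$, and H\"older's inequality gives
$\E\int_0^s\|g\|_\infty dt\le Ce^{-m}$. Apply Lemma \ref{L3}, path by path, to
all balls $B(x,\rho_N)\subset B(x_0,\varrho)$. Their doubles cover
$B(x_0,\varrho+\rho_N)$. Taking expectations yields \eqref{step}.

\smallskip
\emph{Step 2. The integral containing $q$ diverges.}
By (V), on some interval $[k_0,\infty)$ there is a positive nondecreasing
function $w_0$ such that $q\le e^{-w_0}$, the ratio $w_0(k)/k$ is
nonincreasing, and $\int^\infty w_0k^{-2}dk=\infty$. Indeed, either $-\log q$
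or a small multiple of $k$ has these properties. Such a function is continuous
and unbounded. For large $m$, let $k_m$ be the least solution of $w_0(k)=m$.
Then $k_m\ge cm$, and the counting argument of Step 1 gives
$\sum1/k_m=\infty$.

Let $V_m$ be the part of the spectral representation of $V$ with
$|\xi|\le k_m$. By \eqref{holder} and (F3), the $L^8(\Omega)$ norm of
$\sup_{[0,T]\times D}|V-V_m|$ is at most $Ce^{-c_0m/2}$. For
$k_0\le k\le k_m$ we have $w_0(k)\ge mk/k_m$, and therefore
$k^jq(k)^{c_0/2}\le j!\,(2k_m/(c_0m))^j$. Apply (F3) to each
$\partial_x^\alpha V_m$ and sum the probabilities over $\alpha$. For a large
constant $C_1$, the variable
\[
X_m=\sup_\alpha\ \sup_{[0,T]\times D}
\frac{|\partial_x^\alpha V_m|}{|\alpha|!\,(C_1k_m/m)^{|\alpha|}}
\]
then satisfies $\bP(X_m>u)\le Ce^{-cu^2}$, uniformly in $m$.

Take $m=C_2N$, with an integer $C_2\ge10/c_0$. Let $p_m$ solve the Dirichlet
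problem $\partial_tp_m+\Delta p_m+V_mp_m=0$ on $[t_0,t']$, with
$p_m(t')=p(t')$. Then
\[
|p_m|\le e^{TX_m}\Pi,\qquad|p-p_m|\le Te^{TX_m}\Pi\sup|V-V_m| .
\]
Hence $\tilde z=\E[\mathbf 1_{X_m\le N}\,p_m(t_0)\,|\,\cF_{t_0}]$ satisfies
\begin{equation}\label{zz}
\E\sup_D|z-\tilde z|\le Ce^{-5N}.
\end{equation}
We bound the derivatives of $p_m$ by the classical method of nested domains.
Let $h=r/(N+1)$. Let $a_j$ be the supremum of $|\partial_x^\alpha p_m|$, over
$|\alpha|=j$, on $[t_0,t'-jh^2]\times B(x_0,4r-jh)$. If $X_m\le N$ and
$j\le N$, then (F1), Leibniz's rule and $\binom jii!\le m^i$ give
\[
a_{j+1}\le Ch^{-1}a_j+ChN\sum_{i=0}^j(C_1k_m)^ia_{j-i}.
\]
Since $h^{-1}\le Ck_m$ and $hN\le1$, induction gives $a_j\le(Ck_m)^ja_0$ for
$j\le N+1$. Consequently, for some constant $C_3$,
\[
\E\sup_{|\mathbf e|=1}\ \sup_{B(x_0,3r)}|\partial_{\mathbf e}^{N+1}\tilde z|
\le C(C_3k_m)^{N+1}.
\]
Put $b_N=1/(2e^3C_3k_m)$, so that $\sum b_N=\infty$. Apply Lemma \ref{Lext},
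with degree $N$, to $\tilde z$ on each radial segment from radius
$\varrho-\rho_N$ to radius $\varrho+\rho_N$. Together with \eqref{zz}, this
gives $E(\varrho+\rho_N)\le e^{3N}E(\varrho)+Ce^{-2N}$, and hence
\eqref{step}.

\smallskip
\emph{Step 3. Iteration.}
Let $K=C_0+2$. For large $N$ and $r\le\varrho\le2r$, \eqref{step} shows that
\[
E(\varrho)\le e^{-KN}\quad\Longrightarrow\quad E(\varrho+\rho_N)\le e^{-N}.
\]
By Cauchy's condensation test, $\sum_j\rho_{K^j}=\infty$. Suppose that
$E(r)=0$. Given a large $j_0$, choose $j_1$ with
$\sum_{j=j_0}^{j_1}\rho_{K^j}>r$. Starting at $\varrho=r$, use the implication
with $N=K^{j_1},K^{j_1-1},\dots$, until the radius exceeds $2r$. We get
$E(2r)\le\exp(-K^{j_0})$, so $E(2r)=0$. Since $G$ contains a ball and $D$ is
connected, a chain of balls gives $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $u=\cE(\tilde T)\tilde u$, with $\tilde u$ bounded and
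$\cF_{\tilde T}$-measurable. Then $u$ and $y(T)$ are square integrable, and
\eqref{sol} gives
\[
\E\langle y(T),\eta\rangle=\E\big\langle\cT(\tilde T,0)y_0+\chi_G\tilde u,\
\E[p(\tilde T)\,|\,\cF_{\tilde T}]\big\rangle .
\]
Suppose that $\eta$ is orthogonal to all states reached in this way from zero.
Then the conditional expectation vanishes on $G$, and so on $D$ by Proposition
\ref{UC}. Thus $\eta$ is orthogonal to the uncontrolled final state. That state
therefore lies in the closure of the space of states reached from zero, which
proves \eqref{goal}.

Next, let $\eta$ be orthogonal to all states reached from zero by distributed
controls $\cE(t)\tilde u(t)$, with $\tilde u$ bounded and progressively
measurable. Take $\tilde u(t)=h^{-1}\mathbf 1_{(t_0,t_0+h]}(t)u_0$, with $u_0$
bounded and $\cF_{t_0}$-measurable, and let $h\to0$. We find that
$\E[p(t_0)\,|\,\cF_{t_0}]$ vanishes on $G$, hence on $D$, for every
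$t_0\in(0,T)$. As $t_0\uparrow T$, it converges in $L^1(\Omega;L^2(D))$ to
$\cE(T)\eta$, because $\cF_T$ is generated by the $\cF_t$ with $t<T$. So
$\eta=0$, and the reachable states are dense.
\end{proof}

\section{Lack of approximate controllability}

In this section (K) fails. Then $f,q>0$, and, with $\log^-=\max(-\log,0)$, the
function
\[
w(\tau)=\tau^{1/4}+\log^-f(\tau)+\log^-q(\sqrt\tau)
\]
is nondecreasing and satisfies $\int_1^\infty w\tau^{-3/2}d\tau<\infty$. For
$\lambda\ge1$, put
\[
n(\lambda)=\lambda\int_\lambda^\infty\frac{w(\tau)}{\tau^2}\,d\tau
=\int_1^\infty\frac{w(\lambda u)}{u^2}\,du .
\]
This function is continuous and nondecreasing, $n(\lambda)/\lambda$ is
decreasing, and $n\ge w$. Using also Fubini's theorem, we obtain
\begin{equation}\label{n}
n(\lambda)\ge\lambda^{1/4},\qquad
w(\tau)\le n(\lambda)\Big(1+\frac\tau\lambda\Big),\qquad
\int_1^\infty\frac{n(\lambda)}{\lambda^{3/2}}\,d\lambda<\infty .
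\end{equation}

We first construct perturbations of the noise that leave its past unchanged.
Let $\beta(u)=\prod_{i=0}^d(\sin u_i/u_i)^2$ for $u\in\R^{1+d}$.

\begin{lemma}\label{Lpsi}
Let $\lambda\ge1$, $n=n(\lambda)$ and $\kappa\in(0,1)$. Let $\mu\in\R$ and
$\nu\in\R^d$ satisfy $|\mu|\le2\lambda$ and $|\nu|\le2\sqrt\lambda$. There is a
continuous $\chi:\R\to[0,1]$, equal to $1$ for $|t|\le n/\lambda$ and to $0$
for $|t|\ge90n/\lambda$, such that
\[
\psi(t,x)=\chi(t)\exp\Big(\mu t+\nu\cdot x-\frac{\lambda|x|^2}{8n}\Big)\,
\beta\Big(\frac{\lambda t}{\kappa^2},\frac{\sqrt\lambda\,x}{\kappa^2}\Big)
\]
satisfies
\[
\iint\frac{|\hat\psi(\tau,\xi)|^2}{f(|\tau|)q(|\xi|)}\,d\tau\,d\xi
\le e^{C_\kappa n},
\]
where $C_\kappa$ depends only on $\kappa$ and $d$.
\end{lemma}

\begin{proof}
We use infinite convolutions, as in \cite[Section 1.3]{Hor}. For $i\ge0$, let
$m_i=\lceil w(2^{i+2}\lambda)\rceil$ and $a_i=e/(2^i\lambda)$. Then
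$m_ia_i\le16e\int_{2^{i+2}\lambda}^{2^{i+3}\lambda}w\tau^{-2}d\tau$, so
$\sum m_ia_i\le44n/\lambda$. Convolve the indicator of
$\{|t|\le45n/\lambda\}$ with $m_i$ copies of the uniform law on $[-a_i,a_i]$,
for every $i$. The result $\chi$ has the required values, and for
$z\in\mathbb C$,
\[
|\hat\chi(z)|\le\frac{90n}\lambda\,e^{90n|\operatorname{Im}z|/\lambda}
\prod_i\min(1,|a_iz|^{-1})^{m_i}.
\]
If $2^i\lambda\le|z|\le2^{i+1}\lambda$, the product is at most
$e^{-m_i}\le e^{-w(2|z|)}$.

Write $\psi=\psi_1(t)\psi_2(x)$ in the obvious way, and let
$R=2\sqrt d/\kappa^2$. Each factor of $\beta$ is the Fourier transform of a
probability measure on $[-2,2]$. So $\hat\psi_1(\tau)$ is an average of values
$\hat\chi(\tau-\tau'+i\mu)$ with $|\tau'|\le R\lambda$. For
$|\tau|\ge2R\lambda$ we use the bound on the product. For $|\tau|\le2R\lambda$
we use $w(|\tau|)\le(1+2R)n$. In both cases,
\[
|\hat\psi_1(\tau)|\le e^{C_\kappa n-w(|\tau|)} .
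\]
Likewise, $\hat\psi_2$ is an average of translates, by vectors of length at
most $R\sqrt\lambda$, of a function of modulus
$(8\pi n/\lambda)^{d/2}e^{2n(|\nu|^2-|\xi|^2)/\lambda}$. Hence
\[
|\hat\psi_2(\xi)|\le(n/\lambda)^{d/2}e^{C_\kappa n-n|\xi|^2/\lambda}.
\]
By \eqref{n}, $1/(fq)\le\exp(w(|\tau|)+n+n|\xi|^2/\lambda)$. Since
$w(\tau)\ge\tau^{1/4}$, integration gives the result.
\end{proof}

Next we construct a weight. Let $B=B_r$ with $r\le1$. Let $A\ge180$ be a
constant, to be fixed later in terms of $d$, and put
\[
L(\lambda)=An(\lambda),\qquad s(\lambda)=L(\lambda)/\lambda,\qquad
\ell(\lambda)=L(\lambda)/\sqrt\lambda,
\]
\[
I(\lambda)=10^4\int_\lambda^\infty\ell(u)\frac{du}u,\qquad
J(\lambda)=10^4\int_\lambda^\infty s(u)\frac{du}u .
\]
These integrals are finite by \eqref{n}. The finiteness of $I$ is where the
failure of (K) is used in full. Fix $\lambda_*\ge1$ with
$I(\lambda_*)\le r/2$. For a parameter $\lambda_0\ge2\lambda_*$, define
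\[
\lambda_1(\varrho)=\min\{\lambda\ge\lambda_*:I(\lambda)\le r-\varrho\},\qquad
\lambda_2(t)=\min\{\lambda\ge\lambda_0:J(\lambda)\le t\},
\]
\[
\Phi(x)=\int_0^{|x|}\min(1,2\varrho/r)\sqrt{\lambda_1(\varrho)}\,d\varrho,
\qquad\Psi(t)=\int_t^3\lambda_2(u)\,du .
\]
On $(0,3]\times B$, let $\varphi=\Psi+\Phi\ge0$ and
$\lambda(t,x)=\max(\lambda_1(|x|),\lambda_2(t))$. Note that $\Phi$ does not
depend on $\lambda_0$.

When a point $P=(t_0,x_0)\in(0,2)\times B$ is fixed, we write
$\lambda=\lambda(P)$, and $n,L,s,\ell$ denote the values at $\lambda$. We put
\[
\cC_P=\{|t-t_0|\le s,\ |x-x_0|\le31\ell\}.
\]

\begin{lemma}\label{Lw}
We have $s\le\ell\le1$ and $\cC_P\subset(0,3]\times B$. On $\cC_P$ we have
$\lambda(\cdot)\ge\lambda/2$ and, almost everywhere,
\[
|\Psi'|\le2\lambda,\qquad|\nabla\Phi|\le\sqrt{2\lambda},\qquad
|\Psi''|\le4\cdot10^{-4}\lambda/s,\qquad|\nabla^2\Phi|\le1/s .
\]
Moreover, there is $v\in\R^d$ with $|v|=\sqrt\lambda/8$ such that
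\begin{equation}\label{gain}
\varphi(t_0+s,x_0+sv)\le\varphi(P)-L/12 .
\end{equation}
\end{lemma}

\begin{proof}
On $[\lambda/2,2\lambda]$, the functions $s(\cdot)$ and $\ell(\cdot)$ are at
least $s/2$ and $\ell/2$. So on each of the intervals $[\lambda/2,\lambda]$ and
$[\lambda,2\lambda]$, the function $I$ drops by at least $3000\ell$ and $J$
drops by at least $3000s$. In particular, $r\ge6000\ell$.

Since $r-|x_0|\ge I(\lambda)$ and $t_0\ge J(\lambda)$, we have
$r-|x|\ge I(2\lambda)$ and $t\ge J(2\lambda)$ on $\cC_P$. This gives the
inclusion, and $\lambda_1,\lambda_2\le2\lambda$ on $\cC_P$. If
$\lambda_2(t_0)=\lambda$, then either $\lambda=\lambda_0$ or
$t_0=J(\lambda)$, and in both cases $\lambda_2\ge\lambda/2$ on $\cC_P$. If
$\lambda_1(|x_0|)=\lambda$, then $r-|x_0|=I(\lambda)$. Hence
$r-|x|<I(\lambda/2)\le r/2$ and $\lambda_1\ge\lambda/2$ on $\cC_P$.

Differentiating the inverse functions, we find on $\cC_P$
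\[
|\lambda_2'|\le\frac{10^{-4}\lambda_2}{s(\lambda_2)}
\le\frac{4\cdot10^{-4}\lambda}s,\qquad
|(\sqrt{\lambda_1})'|\le\frac{10^{-4}}{2s(\lambda_1)}\le\frac{10^{-4}}s .
\]
The eigenvalues of $\nabla^2\Phi$ are thus bounded by
$10^{-4}/s+2\sqrt{2\lambda}/r\le1/s$.

Let $v$ point from $x_0$ to the origin, in any direction if $x_0=0$. If
$\lambda_2(t_0)=\lambda$, the increment of $\varphi$ in \eqref{gain} is at most
$-L/2+\sqrt2L/8$. If $\lambda_1(|x_0|)=\lambda$, it is at most
$-L/(8\sqrt2)$. Both are less than $-L/12$.
\end{proof}

The following deterministic lemma is the main step. It shows that an early
maximum of $e^{-\varphi}|Y|$ leaves almost no freedom to one coordinate of the
potential.

\begin{lemma}\label{Lrig}
There are $\kappa\in(0,1)$ and $A_0\ge180$, depending only on $d$, such that
the following holds for $A\ge A_0$. For each $P\in(0,2)\times B$ one can choose
$\mu,\nu$ in Lemma \ref{Lpsi} so that $\psi_P=\psi(\cdot-P)$ has this property.
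Let $Y_1,Y_2$ be continuous solutions of $\partial_tY_i=\Delta Y_i+V_iY_i$ on
$\cC_P$ that agree at time $t_0-s$. Suppose that, for some $\theta\in\R$,
\[
|V_i|\le\lambda^{1/4},\qquad V_2-V_1=\theta\psi_P,\qquad
|Y_i|\le2e^{\varphi-\varphi(P)},\qquad Y_1(P)=1 .
\]
Then $|\theta|\le e^{-L/20}$.
\end{lemma}

\begin{proof}
Translate the coordinates so that $P=(0,0)$. In this proof $c,C$ depend only on
$d$. Note that $L\ge A$ and $s\lambda^{1/4}\le\ell\le1$.

\emph{Step 1. Choice of $\mu$ and $\nu$.}
Let $H(t,x)=(4\pi(s-t))^{-d/2}e^{-|x-sv|^2/(4(s-t))}$ and
$H_0=H(0,0)=(4\pi s)^{-d/2}e^{-L/256}$. Expanding the square gives
\begin{equation}\label{H}
\frac{H(t,x)}{H_0}=\Big(\frac s{s-t}\Big)^{d/2}
\exp\Big(\frac{v\cdot x}2-\frac{|v|^2t}4-\frac{|x-tv|^2}{4(s-t)}\Big).
\end{equation}
Put $\mu=|v|^2/4-\partial_t\varphi(P)$ and $\nu=-v/2-\nabla\varphi(P)$. Then
$|\mu|\le2\lambda$ and $|\nu|\le2\sqrt\lambda$. We have
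$\lambda t^2\le128(|x-tv|^2+|x|^2)$. So, by Lemma \ref{Lw}, $\varphi$ exceeds
its tangent plane at $P$ by at most
\[
\frac{2\cdot10^{-4}\lambda t^2}s+\frac{|x|^2}{2s}
\le\frac{|x-tv|^2}{6s}+\frac{|x|^2}s .
\]
For $|t|\le s/2$, it follows that
$He^{\varphi-\varphi(P)}\le CH_0e^{-\mu t-\nu\cdot x+|x|^2/s}$ on $\cC_P$.
Since $A\ge180$, the function $\psi$ vanishes for $|t|\ge s/2$, and
$1/s\le\lambda/(8n)$. With
$\tilde\beta(t,x)=\beta(\lambda t/\kappa^2,\sqrt\lambda x/\kappa^2)$, we obtain
\begin{equation}\label{tail}
H\psi|Y_1|\le CH_0\tilde\beta\quad\text{on }\cC_P .
\end{equation}

\emph{Step 2. An upper bound.}
The difference $Z=Y_2-Y_1$ vanishes at time $-s$ and solves
$\partial_tZ=\Delta Z+V_2Z+\theta\psi Y_1$. Let $\Gamma(t,x)$ be the Dirichlet
Green function of this equation in $(-s,s)\times B(sv,30\ell)\subset\cC_P$, with
evaluation point $(s,sv)$. By Lemma \ref{Lw}, $|Z|\le4e^{46L}$ on $\cC_P$. By
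(F2), the lateral boundary therefore contributes at most $Ce^{46L-90L}$ to
$Z(s,sv)$. By \eqref{gain}, $|Z(s,sv)|\le4e^{-L/12}$. Hence
\begin{equation}\label{up}
|\theta|\,\Big|\iint\Gamma\psi Y_1\,dx\,dt\Big|\le Ce^{-L/12}.
\end{equation}

\emph{Step 3. A lower bound.}
Let $Q=\{|t|\le\kappa/\lambda,\ |x|\le\kappa/\sqrt\lambda\}$. By (F1) with
$h=\lambda^{-1/2}$, we have $Y_1\ge1/2$ on $Q$ if $\kappa$ is small. On $Q$ we
also have $\psi\ge c\tilde\beta$ and, by \eqref{H}, $H\ge cH_0$. By the maximum
principle, the Dirichlet heat kernel of $B(sv,30\ell)$ differs from $H$ by at
most the supremum of $H$ on the lateral boundary, which is at most
$Cs^{-d/2}e^{-L}$. For large $A_0$, (F2) then gives $\Gamma\ge cH_0$ on $Q$.

Outside $Q$ we use $\Gamma\le CH$ and \eqref{tail}. The fraction of the mass of
$\tilde\beta$ that lies outside $Q$ is at most $C\kappa$. Fixing
$\kappa=\kappa(d)$ small, we get
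\[
\iint\Gamma\psi Y_1\ge(c-C\kappa)H_0\iint\tilde\beta
\ge c'\lambda^{-1}L^{-d/2}e^{-L/256},\qquad c'=c'(d)>0 .
\]
Since $\lambda\le L^4$, \eqref{up} yields
$|\theta|\le CL^{4+d/2}e^{L/256-L/12}$. This is at most $e^{-L/20}$ for large
$A_0$.
\end{proof}

From now on, $A=\max(A_0,20(C_\kappa+4))$. A \emph{causal solution} on
$(a,a+3]\times B$ is a random function $Y$ with two properties. Almost surely,
it is bounded and continuous and solves $\partial_tY=\Delta Y+VY$. For each
$t$, $Y(t,\cdot)$ is measurable with respect to the completed $\sigma$-field
generated by $W$ and $V|_{(-\infty,t]\times\R^d}$. No boundary condition is
imposed. For a time interval $\mathcal I$, put
\[
\|Y\|_{\mathcal I}=\sup_{\mathcal I\times B}e^{-\Phi}|Y| .
\]

\begin{proposition}\label{back}
For each $h\in(0,2)$ there is a constant $C_h$ with the following property. For
every $a\in\R$ and every causal solution $Y$ on $(a,a+3]\times B$, there is a
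random variable $X\ge0$ with $\E X\le C_h$ such that, almost surely,
\[
\|Y\|_{[a+h,a+3]}\le e^X\|Y\|_{[a+2,a+3]} .
\]
\end{proposition}

\begin{proof}
By stationarity, we take $a=0$. Fix $\lambda_0\ge2\lambda_*$, and let
$\Sigma=\sup e^{-\varphi}|Y|$, which is almost surely finite. Let $\Omega_0$ be
the event that $|V|\le\lambda_0^{1/4}$ on $[0,3]\times B$. For
$P\in(0,2)\times B$, put
\[
\cB_P=\Omega_0\cap\{\Sigma>0,\ e^{-\varphi(P)}|Y(P)|\ge\Sigma/2\}.
\]

\emph{Step 1. We show that $\bP(\cB_P)\le e^{-2n}$.}
By Lemma \ref{Lpsi} and the spectral representation, the Gaussian space of $V$
contains a variable $\Xi$ with $\E[\Xi V(t,x)]=\psi_P(t,x)$ for all $(t,x)$,
and with variance $\sigma^2\le e^{C_\kappa n}$. Put $\zeta=\Xi/\sigma^2$. It
has variance $\sigma^{-2}$ and is independent of $(V-\zeta\psi_P,W)$. On an
extension of the probability space, let $\zeta'$ be an independent copy of
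$\zeta$, and put
\[
V'=V+(\zeta'-\zeta)\psi_P .
\]
Given $(V-\zeta\psi_P,W)$, the pairs $(V,W)$ and $(V',W)$ are independent and
have the same law. Up to a null set, $Y$ is a measurable function of $(V,W)$.
Let $Y'$, $\Sigma'$ and $\cB_P'$ be the corresponding objects for $(V',W)$. By
Jensen's inequality,
\[
\bP(\cB_P)^2\le\bP(\cB_P\cap\cB_P').
\]
The fields $V$ and $V'$ agree up to time $t_0-s/2$. By causality, $Y$ and $Y'$
agree almost surely at time $t_0-s$.

Consider an outcome in $\cB_P\cap\cB_P'$ with $\Sigma'\le\Sigma$. Both $|Y|$
and $|Y'|$ are then at most
$\Sigma e^\varphi\le2|Y(P)|e^{\varphi-\varphi(P)}$. Lemma \ref{Lrig}, applied
to $Y/Y(P)$ and $Y'/Y(P)$, gives $|\zeta-\zeta'|\le e^{-L/20}$. If
$\Sigma\le\Sigma'$, we exchange the two solutions and reach the same
conclusion. Therefore
\[
\bP(\cB_P)^2\le\bP\big(|\zeta-\zeta'|\le e^{-L/20}\big)\le\sigma e^{-L/20}
\le e^{-4n}.
\]

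\emph{Step 2. All points at once.}
Suppose that $\Omega_0$ occurs and $\Sigma>\|Y\|_{[2,3]}$. Then
$e^{-\varphi}|Y|\ge3\Sigma/4$ at some point $P=(t_0,x_0)\in(0,2)\times B$. By
Lemma \ref{Lw} and (F1) with radius $\lambda^{-1/2}$, the event $\cB_{P'}$
occurs for all $P'=(t,x)$ with $0\le t_0-t\le c/\lambda$ and
$|x-x_0|\le c/\sqrt\lambda$, where $c=c(d)$. At these points
$\lambda(P')\ge\lambda/2$. Hence
\[
\int_{(0,2)\times B}\lambda(P')^{1+d/2}\,\mathbf 1_{\cB_{P'}}\,dP'\ge c'(d)>0 .
\]
By Step 1 and \eqref{n}, the expectation of this integral is at most
\[
C\sup_{\lambda\ge\lambda_0}\lambda^{1+d/2}e^{-2\lambda^{1/4}} .
\]
Markov's inequality, together with (F3) for the complement of $\Omega_0$, gives
\[
\bP\big(\Sigma>\|Y\|_{[2,3]}\big)\le C\exp(-\lambda_0^{1/4}).
\]
Finally, $\|Y\|_{[h,3]}\le e^{\Psi(h)}\Sigma$ and $\Psi(h)\le3\lambda_0+C(h)$.
Let $X$ be the least nonnegative number, possibly infinite, for which the
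asserted inequality holds. We have shown that
$\bP(X>3\lambda_0+C(h))\le C\exp(-\lambda_0^{1/4})$ for all
$\lambda_0\ge2\lambda_*$. Thus $\E X\le C_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
After a translation, we choose $B=B_r$ with $r\le1$,
$\overline B\subset D\setminus\overline G$ and
$m_0:=\|y_0\|_{L^2(B_{r/4})}>0$. Given $T$ and a control, we keep $U$ constant
after time $T$, which does not change $y(T)$. In \eqref{sol}, write
$Y=Y^0+Z$ with $Y^0(t)=\cT(t,0)y_0$, and extend $Z$ by zero to $t<0$. Since $B$
is at positive distance from $G$, (F2) shows that $Z$ is a causal solution on
$(a,a+3]\times B$ for every $a\in\R$. The same holds for $Y$ when $a>0$. All
constants below are independent of $T$ and of the control.

\emph{Step 1. There is $c_1>0$ with
$\bP(\|Y\|_{[2,4]}\ge c_1)\ge1-\delta/2$.}
Apply Proposition \ref{back} to $Z$, with $h=1$ and $a=-1,0$. We get
\[
\|Z\|_{[0,3]}\le e^X\big(\|Y\|_{[2,3]}+\|Y^0\|_{[2,3]}\big),\qquad\E X\le C.
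\]
Outside an event of probability at most $\delta/6$, the variables $X$,
$\|Y^0\|_{[2,3]}$ and $\sup_{[-1,3]\times D}|V|$ are bounded by a constant
depending on $\delta$. If in addition $\|Y\|_{[2,4]}\le1$, then $Z$ is bounded
by a constant on $(-1,3]\times B_{r/2}$. As $Z=0$ for $t<0$, (F1) then gives
\[
\|Z(t)\|_{L^2(B_{r/4})}\le C_\delta t^{1/4}\qquad(0\le t\le1).
\]
Almost surely, $Y^0(t)\to y_0$ in $L^2(D)$ as $t\to0$. So we can fix
$t_*\in(0,1)$ such that $C_\delta t_*^{1/4}\le m_0/4$, and such that
$\|Y^0(t_*)-y_0\|\le m_0/4$ outside an event of probability at most
$\delta/6$.

Outside these two events, either $\|Y\|_{[2,4]}>1$ or
$\|Y(t_*)\|_{L^2(B_{r/4})}\ge m_0/2$. Now apply Proposition \ref{back} to $Y$
with $a=h=t_*/2$. By Markov's inequality,
$\|Y(t_*)\|_{L^2(B_{r/4})}\le C'_\delta\|Y\|_{[2,4]}$ outside a third event of
probability at most $\delta/6$. This completes Step 1.

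\emph{Step 2. Propagation to time $T$.}
Let $N=\lceil T\rceil+1$. For $2\le j\le N$, Proposition \ref{back} gives
$\|Y\|_{[j,j+2]}\le e^{X_j}\|Y\|_{[j+1,j+2]}$ with $\E X_j\le C$. No control
acts after time $T$, and $[N+1,N+2]\subset[T+2,T+4]$. By (F2),
\[
\|Y\|_{[N+1,N+2]}\le Ce^{4M_T}\|Y(T)\|,\qquad M_T=\sup_{[T,T+4]\times D}|V| .
\]
Consequently $\|Y\|_{[2,4]}\le Ce^{X^*}\|y(T)\|$, where
\[
X^*=\sum_{j=2}^NX_j+4M_T+|\log\cE(T)|,\qquad\E X^*\le C(1+T).
\]
With probability at least $1-\delta/2$, we have $X^*\le2C(1+T)/\delta$.
Together with Step 1, this proves \eqref{floor}. Since $\delta$ is arbitrary,
$\bP(y(T)=0)=0$.
\end{proof}

\section{Norm and time optimal control problems}

\begin{proof}[Proof of Corollary \ref{T3}]
The admissible set of ${\bf(NP)}$ is convex. It is closed in
$L^2_{\cF_{\tilde T}}(\Omega;L^2(G))$, by Fatou's lemma along an almost surely
convergent subsequence. Under (K), Theorem \ref{T1} shows that it is nonempty
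for every $T>\tilde T$. It therefore has a unique element of least norm, and
$T^*(\epsilon)=\tilde T$.

If (K) fails, Theorem \ref{T2} with $\delta=1/2$ gives
$\E\|y(T)\|^2\ge\frac12c^2e^{-2\Lambda T}$ for all $T$ and all controls. Thus
\eqref{goal} forces
\[
T\ge\frac1{2\Lambda}\log\frac{c^2}{2\epsilon\|y_0\|^2},
\]
and the remaining assertions follow.
\end{proof}

\section{Examples}

In these examples, $G$ is not dense in $D$.

\smallskip\noindent
{\bf Example 7.1.} Let $f(\tau)=\sigma^2(1+\tau^2)^{-1}$ and
$q(k)=(1+k^2)^{-\nu-d/2}$, with $\sigma,\nu>0$. This noise is of
Ornstein--Uhlenbeck type in time and of Mat\'ern type in space. Condition (K)
fails, so Theorem \ref{T2} applies, however small $\sigma$ is.

\smallskip\noindent
{\bf Example 7.2.} Let $f(\tau)=e^{-\tau^a}$ and $q(k)=e^{-k^b}$, with
$a,b>0$. The system is impulse approximately controllable if and only if
$a\ge1/2$ or $b\ge1$. For $1/2\le a<1$ and $b<1$, one impulse suffices,
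although the noise is neither determined by its past nor analytic in space.

\smallskip\noindent
{\bf Example 7.3.} Let $q$ be as in Example 7.1. Let $f$ be bounded and
nonincreasing, with $f(\tau)=\exp(-\sqrt\tau/\log^a\tau)$ for large $\tau$,
where $a>0$. The system is impulse approximately controllable if and only if
$a\le1$.

\begin{thebibliography}{99}

\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry},
Springer, 2007.

\bibitem{Bang} T. Bang, The theory of metric spaces applied to infinitely
differentiable functions, \emph{Math. Scand.} 1 (1953), 137--152.

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling
properties of caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223.

\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the
stochastic heat equation with spatially dependent or nonlinear noise,
arXiv:2612.04791.

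\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, Springer, 1983.

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null
controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{Kr} M. G. Krein, On a problem of extrapolation of A. N. Kolmogorov,
\emph{Dokl. Akad. Nauk SSSR} 46 (1945), 306--309.

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential
Equations}, World Scientific, 1996.

\bibitem{Liu} Y. Liu, Impulse approximate controllability for stochastic
evolution equations and its applications, arXiv:2401.03148.

\bibitem{LiuWu} Y. Liu and W. Wu, Null and approximate controllability of
stochastic parabolic equations from measurable space--time sets,
arXiv:2611.40695.

\bibitem{LWYZ} Y. Liu, W. Wu, D. Yang and J. Zhong, Observability inequalities
for the backward stochastic evolution equations and their applications,
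\emph{SIAM J. Control Optim.} 64 (2026), 727--747.

\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic
heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011),
832--851.

\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic
parabolic equation with a space-dependent analytic noise coefficient,
arXiv:2609.28937.

\bibitem{LZ} Q. L\"u and X. Zhang, A concise introduction to control theory for
stochastic partial differential equations, \emph{Math. Control Relat. Fields}
12 (2022), 847--954.

\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, Impulse output rapid
stabilization for heat equations, \emph{J. Differential Equations} 263 (2017),
5012--5041.

\bibitem{Poon} C.-C. Poon, Unique continuation for parabolic equations,
\emph{Comm. Partial Differential Equations} 21 (1996), 521--539.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and
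backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48
(2009), 2191--2216.

\bibitem{Weg} F. Wegner, Bounds on the density of states in disordered systems,
\emph{Z. Phys. B} 44 (1981), 9--15.

\end{thebibliography}
\end{document}
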